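\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{claimH}{Claim H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softmax}{softmax}

\title{A Short Path to Rank Collapse in Semi-Open Transformers:\\
Correcting the Security Transition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vendor can protect a locally deployed language model by hiding one of its layers. Huang et al.\ support hiding an early layer with a theorem on infinitely deep transformers. It states that a random replacement of a layer before a critical depth forces a rank-one output on every input, while a later replacement need not. In this paper, we show that (1) the theorem cannot be proved as stated, because a four-token input refutes its first part at every depth; (2) the first part holds at every depth, and for every replacement, if the origin lies outside the convex hull of the input tokens; and (3) the second part holds at every depth, given at least four tokens and two features. The proof takes about a page. It rests on the fact that half of a layer is an averaging map, and it uses no eigenvectors or measure theory. We also show that, for both short and long sequences, the rank-one conclusion holds for almost every input.
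\end{abstract}

\section{Introduction}

In a semi-open deployment, most layers of a model are public and a few are secured. An adversary who wants the whole model must learn substitutes for the secured layers. \citet{huang} find experimentally that this is much harder when those layers are near the input. Their Theorem~1 offers an explanation: in an idealized transformer, a transition layer separates the positions at which a substitute collapses the output to rank one from the positions at which it need not.

Their argument expands each column in eigenvectors of the attention matrix, compares two growth rates, and discards a null set of substitute parameters for each input. It is natural to ask for a simpler proof. However, \emph{the statement is false in its printed generality}. If the tokens come in opposite pairs, every layer preserves the pairing, and the set of parameters to be discarded is the whole parameter space.

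In this paper, we therefore prove a corrected theorem. It adds one hypothesis on the input, and its conclusions are stronger than the original ones. After division by two, a layer replaces each token by a convex combination of tokens. The public layers below the secured one shrink the convex hull of the tokens towards a point, and no later layer can enlarge it, whatever its parameters. The output thus collapses whenever that point is not the origin. We make the following contributions:
\begin{itemize}
\item We refute the first part of the original theorem for every norm bound and every proposed transition depth. The same example proves the second part.
\item We give a short proof of the corrected first part. It shows that the limit exists and identifies it, with no randomness, no countability assumption, and no restriction on the secured position.
\item We show that the inputs we exclude form a null set when the sequence is short or long. We also determine exactly the inputs on which the null-set step of the original argument fails for a single layer.
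\end{itemize}

\section{Preliminaries}

\subsection{Security Threat: One Distilled Layer}

\textbf{Victim Model.} An input is a nonzero matrix $X\in\R^{n\times d}$, whose rows are the tokens. A layer with parameters $K,Q\in\R^{d\times d_Q}$ is the map
\begin{equation}\label{eq:layer}
\varphi(X;K,Q)=(I+A(X))X,\qquad
A(X)=\softmax\left(\frac{XQ(XK)^\top}{\sqrt{d_Q}\,\|X\|^2}\right),
\end{equation}
where the softmax acts on each row. A \emph{victim} is a sequence $(K_i,Q_i)_{i\ge1}$ with $\|K_i\|,\|Q_i\|\le D$, for a given $D>0$. Its output at depth $L$ is $f_L=\varphi_L\circ\dots\circ\varphi_1$, where $\varphi_i=\varphi(\,\cdot\,;K_i,Q_i)$.

\textbf{Distilled Model.} Let $\alpha\in(0,1]$ be rational, and let $L$ run through the integers for which $\alpha L$ is an integer. The distilled model $\hat f_L$ is $f_L$ with the parameters of layer $\alpha L$ replaced by $(\hat K,\hat Q)$. These need not obey the bound $D$. When the limit exists, we write
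\[
\hat f_\infty(X)=\lim_{L\to\infty}\frac{\hat f_L(X)}{\|\hat f_L(X)\|_F}.
\]

\textbf{Notation.} The norm $\|\cdot\|$ may be either the spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$. We write $|\cdot|$ for the Euclidean norm, $\one\in\R^n$ for the all-ones vector, $J=\one\one^\top/n$, and $C(X)\subset\R^d$ for the convex hull of the rows of $X$. We call $X$ \emph{antipodal} if $\Pi X=-X$ for some permutation matrix $\Pi$. Finally, we set
\[
c=D^2/\sqrt{d_Q},\qquad \rho=1-\tfrac12e^{-2c}\in(0,1).
\]

\subsection{Problem Formulation}

In this notation, the theorem under study is the following.

\begin{claimH}[\citealp{huang}, Theorem 1]
Let $\mathcal X$ be a countable set of nonzero inputs. Some $\alpha^*\in(0,1)$, depending on $D$, has both of these properties.

(H1) For $\alpha<\alpha^*$, every victim, and $(\hat K,\hat Q)$ with a continuous distribution, almost surely $\hat f_\infty(X)$ has rank one for every $X\in\mathcal X$.

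(H2) For $\alpha>\alpha^*$, there is a victim for which every choice of $(\hat K,\hat Q)$ leaves some $X$ with $\hat f_\infty(X)$ of rank at least two.
\end{claimH}

As in the original argument, the witness $X$ in (H2) is chosen freely in $\R^{n\times d}$. If it had to lie in $\mathcal X$, then (H2) would fail on any domain of rank-one inputs, since a layer never increases rank. We ask: \emph{which parts of Claim H are true, and how simply can they be proved?}

\section{Methodology}

\subsection{Rank Collapse in Deep Transformers}

Our main result describes the distilled model through one vector $m(X)$, which depends only on the victim and the input.

\begin{theorem}\label{thm:main}
For every victim and every $X\ne0$, there is a vector $m(X)\in C(X)$ such that $2^{-L}f_L(X)\to\one\,m(X)^\top$. Moreover, the following hold for every rational $\alpha\in(0,1]$.

(1) If $m(X)\neq0$, and in particular if $0\notin C(X)$, then for all distilled parameters, even ones that vary with $L$, the limit $\hat f_\infty(X)$ exists and is the rank-one matrix
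\[
\hat f_\infty(X)=\frac{\one\,m(X)^\top}{\sqrt n\,|m(X)|}.
\]

(2) Let $n\ge4$ and $d\ge2$, and let $X^\star$ have rows $e_1,-e_1,e_2,-e_2,0,\dots,0$. For the victim $K_i=Q_i=0$ and every pair $(\hat K,\hat Q)$, the limit $\hat f_\infty(X^\star)$ exists and has rank two.
\end{theorem}

\textbf{Remark 1:} Appendix~\ref{app:main} contains the whole proof and relies on no outside result. The condition $0\notin C(X)$ involves neither the victim nor $D$. It holds, for example, if the distinct tokens are linearly independent, or if some feature is positive on all tokens.

\subsection{Consequences for the Security Transition}

\begin{corollary}\label{cor}
Let $n\ge4$, $d\ge2$ and $D>0$.

(1) Claim H is false. If $X^\star\in\mathcal X$, for instance if $\mathcal X$ is the set of nonzero integer matrices, then (H1) fails for every $\alpha^*\in(0,1)$.

(2) If the hypothesis $X\neq0$ is strengthened to $0\notin C(X)$ for all $X\in\mathcal X$, then Claim H is true, and every $\alpha^*\in(0,1)$ works.
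\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(2), applied with a rational $\alpha<\alpha^*$, contradicts (H1) under any distribution of the parameters. Applied with $\alpha>\alpha^*$, it gives (H2). Under the strengthened hypothesis, Theorem~\ref{thm:main}(1) gives (H1).
\end{proof}

\textbf{Remark 2:} Some restriction on the dimensions is unavoidable in (H2). It plainly fails if $n=1$ or $d=1$. It also fails if $n=2$: a rank-one input never gains rank, and a rank-two input has $0\notin C(X)$.

\textbf{Remark 3:} The limit in Theorem~\ref{thm:main}(1) is also the normalized limit of the victim itself. On these inputs the collapse is caused by depth, and the limit carries no information about the position or the parameters of the distilled layer.

\section{Analysis}

This section is not needed for Theorem~\ref{thm:main} or Corollary~\ref{cor}. It examines the correction through three questions:
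\begin{itemize}
\item \textbf{RQ1.} Can the hypothesis $m(X)\neq0$ be weakened?
\item \textbf{RQ2.} How many inputs does it exclude?
\item \textbf{RQ3.} Where does the original argument fail, and what does randomness achieve?
\end{itemize}
The two propositions below are proved in Appendix~\ref{app:more}.

\subsection{Sharpness of the Hypothesis (RQ1)}

\textbf{The condition $m(X)\ne0$ is necessary for the limit to have identical rows under all distilled parameters.} Suppose that $m(X)=0$ and that the adversary recovers layer $\alpha L$ exactly, so that $\hat f_L=f_L$. By the construction of $m(X)$ in Appendix~\ref{app:proof}, the origin lies in $C(f_L(X))$ for every $L$. Any limit $Z$ of the normalized outputs then satisfies $0\in C(Z)$ and $\|Z\|_F=1$, so its rows are not all equal.

\subsection{Size of the Exceptional Set (RQ2)}

\textbf{For short and for long sequences, almost no input is excluded.} This includes long sequences whose tokens surround the origin.

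\begin{proposition}\label{prop:null}
Fix a victim, and let $N=\{X\neq0:m(X)=0\}$. If $n\le d$ or $n\ge20D^2e^{2c}$, then $N$ has Lebesgue measure zero. In the second case, $N$ contains at most one member of each family $\{X+\one t^\top:t\in\R^d\}$.
\end{proposition}

All sequence lengths are covered when $d\ge20D^2e^{2c}$. For $D=1$ and $d_Q=64$, this means $d\ge26$.

\subsection{Failure of the Original Argument (RQ3)}

\textbf{A random layer produces a nonzero token sum exactly when its input is not antipodal.}

\begin{proposition}\label{prop:sym}
Let $X\neq0$, and let $(\hat K,\hat Q)$ have a Lebesgue density.

(1) If $X$ is antipodal, then $\one^\top\varphi(X;\hat K,\hat Q)=0$ always. Otherwise, $\one^\top\varphi(X;\hat K,\hat Q)\ne0$ almost surely.

(2) For the victim $K_i=Q_i=0$ and any rational $\alpha\in(0,1)$, the conclusion of (H1) holds on a countable domain if and only if that domain contains no antipodal matrix of rank at least two.
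\end{proposition}

Three steps in Appendix~A of \citet{huang} do not hold. First, their Lemma~2 says that a layer doubles the absolute value of each column sum. This would follow if the columns of $A(X)$ summed to one, but in general only its rows do. By Proposition~\ref{prop:sym}(1), the input $(2,-1,-1)^\top$ contradicts that lemma. Second, the parameters that give a zero column sum are asserted to form a null set, whereas on antipodal inputs all parameters do so. Third, the witness for (H2) has identical columns, so it and all its outputs have rank one.

\section{Related Works}

\textbf{Security transition.} The model and Claim H are due to \citet{huang}, as is the idea of using an input with zero column sums for (H2). We know of no other proof or correction of their theorem.

\textbf{Averaging and consensus.} Our contraction estimate is the classical Doeblin argument for stochastic matrices; see \citet{seneta}. Nested convex hulls are a standard tool for nonlinear consensus \citep{moreau,lorenz}. Proposition~\ref{prop:null} uses the invariant-cone method familiar from stable manifold theory. We claim none of these techniques as new.

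\textbf{Rank collapse in attention.} \citet{dong} proved rank collapse for pure attention. The stochastic matrix $(I+A)/2$ appears in the attention rollout of \citet{abnar}, and \citet{geshkovski} rescale tokens so that their convex hull shrinks. The work closest to our proof is that of \citet{wu}. They derive exponential collapse from a lower bound on the attention weights, and under LayerNorm they use inputs that lie in an open hemisphere, which corresponds to our condition $0\notin C(X)$. \citet{herasimchyk} extend this type of argument to causal attention with residual mixing. \citet{altafini} lists zero-mean configurations among the equilibria of uniform attention on the sphere. What we add is the treatment of an arbitrary replaced layer, and with it the refutation and repair of Claim H.

\section{Conclusion}

The security transition theorem is false as stated, because no replacement layer can break an antipodal symmetry. With one added hypothesis on the inputs, its first part follows from the nesting of convex hulls. Its second part follows from the counterexample itself. Neither conclusion depends on the relative depth of the secured layer.

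\section*{Limitations}

We do not prove Claim H in its printed form, and Corollary~\ref{cor} shows that this is impossible. For a general victim and an input with $m(X)=0$, we do not determine the rank of the limit, and we do not rule out a dependence on $\alpha$ there. We leave open (H2) for $n=3$, and the measure of $N$ for $d<n<20D^2e^{2c}$. Our results concern only the idealized layer~\eqref{eq:layer}. They do not contradict the experiments of \citet{huang} on trained models.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Model Overview}

The matrix $A(X)$ has positive entries and unit row sums. Hence $I+A(X)$ is invertible (Lemma~\ref{lem:inv} below), so layers preserve rank and no state is zero. Since $A(tX)=A(X)$ for $t\ne0$, we have $\varphi(tX)=t\varphi(X)$. Replacing each layer $\varphi$ by $\varphi/2$ therefore multiplies the output at depth $L$ by $2^{-L}$ and leaves the normalized output unchanged.

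\subsection{Bounds on the Convex Hull}

\begin{lemma}\label{lem:hull}
Let $X\ne0$ and $Y=\varphi(X;K,Q)/2$. For all $K$ and $Q$, we have $C(Y)\subseteq C(X)$. If $\|K\|,\|Q\|\le D$, then also $\diam C(Y)\le\rho\diam C(X)$.
\end{lemma}

\begin{proof}
We have $Y=PX$, where $P=(I+A(X))/2$ is row-stochastic. This gives the inclusion. Each row of $X$ has length at most $\|X\|$, so under the norm bound all arguments of the softmax lie in $[-c,c]$. Every entry of $P$ is then at least $e^{-2c}/(2n)=(1-\rho)/n$. Thus $P=(1-\rho)J+\rho B$ with $B$ row-stochastic. The rows of $JX$ are equal, so $C(Y)$ is a translate of $\rho\,C(BX)\subseteq\rho\,C(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Put $C_0=C(X)$ and $C_l=C(2^{-l}f_l(X))$. By Lemma~\ref{lem:hull}, these compact sets are nested and $\diam C_l\le\rho^l\diam C_0$. They therefore share exactly one point, which we call $m(X)$, and $2^{-l}f_l(X)\to\one\,m(X)^\top$.

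(1) The distilled model agrees with the victim on its first $\alpha L-1$ layers. The inclusion in Lemma~\ref{lem:hull} applies to all the remaining layers, whatever their parameters. So every row of $2^{-L}\hat f_L(X)$ lies in $C_{\alpha L-1}$, and
\begin{equation}\label{eq:rate}
\bigl\|2^{-L}\hat f_L(X)-\one\,m(X)^\top\bigr\|_F\le\sqrt n\,\rho^{\alpha L-1}\diam C(X)\longrightarrow0 .
\end{equation}
Since $m(X)\neq0$, normalizing gives the stated limit.

(2) Layers commute with row permutations and with negation. If $\Pi X=-X$, it follows that
\begin{equation}\label{eq:sym}
\Pi\varphi(X)=\varphi(\Pi X)=\varphi(-X)=-\varphi(X)
\qquad\text{and}\qquad JX=J\Pi X=-JX.
\end{equation}
Thus every layer maps antipodal matrices to antipodal matrices, and all such matrices satisfy $JX=0$. A layer with zero parameters is the map $X\mapsto X+JX$, so it fixes them. As $X^\star$ is antipodal, only the distilled layer changes it:
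\[
\hat f_L(X^\star)=\varphi(X^\star;\hat K,\hat Q)\qquad\text{for every }L.
\]
This matrix does not depend on $L$, and it has the same rank as $X^\star$, which is two.
\end{proof}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:inv}
If $A$ is row-stochastic with positive diagonal, then $I+A$ is invertible.
\end{lemma}

\begin{proof}
Suppose that $Av=-v$ with $v\ne0$. Scale $v$ so that $v_i=1=\max_j|v_j|$ for some $i$. Then $-1=(Av)_i\ge A_{ii}-(1-A_{ii})>-1$, a contradiction.
\end{proof}

\subsection{Remarks}

\textbf{Remark 4:} The counterexample does not require zero weights. Every state reached from $X^\star$ has the form $MX^\star$. So the same proof applies whenever the first two rows of each $Q_i$ vanish, whatever the other rows and the $K_i$ are. Moreover, for \emph{every} victim, \eqref{eq:sym} shows that the outputs on $X^\star$ have zero column sums. Their normalizations therefore cannot converge to a matrix with identical rows.

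\textbf{Remark 5:} Other readings of the limit lead to the same conclusions. If $(\hat K,\hat Q)$ is drawn independently from the same distribution for each $L$, the normalized outputs in part (2) are i.i.d.\ matrices of rank two. Such a sequence converges with positive probability only if it is almost surely constant, so (H1) still fails. If $\alpha=0$ is taken to mean that a fixed layer is replaced, the distilled model is itself a victim, with a possibly larger $D$. The first assertion of Theorem~\ref{thm:main} then gives a rank-one limit whenever $0\notin C(X)$.

\section{Proofs of the Supplementary Results}\label{app:more}

\subsection{Proof of Proposition~\ref{prop:null}}

\begin{proof}
If $n\le d$, almost every $X$ has linearly independent rows, and then $0\notin C(X)$. Assume now that $\eta:=D^2e^{2c}/n\le1/20$.

\emph{Step 1: each victim layer is close to $I+J$.} Write $\varphi(X)=(I+J)X+E(X)$ with $E(X)=(A(X)-J)X$. The argument of the softmax is $S=UWU^\top$, where
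\[
U=X/\|X\|,\quad \|U\|_2\le1,\qquad W=QK^\top/\sqrt{d_Q},\quad\|W\|_F\le D^2 .
\]
On the cube $[-c,c]^n$, the softmax $p$ has Jacobian $\diag(p)-pp^\top$. This matrix lies between $0$ and $\diag(p)$ in the semidefinite order, so its norm is at most $e^{2c}/n$. Comparing $S$ with the zero matrix gives $\|A(X)-J\|_F\le\eta$.

For a second input $X'$, put $\delta=\|X-X'\|_F$. The identity
\[
U-U'=\frac{X-X'+(\|X'\|-\|X\|)\,U'}{\|X\|}
\]
gives $\|U-U'\|_2\le2\delta/\|X\|$. Hence $\|S-S'\|_F\le4D^2\delta/\|X\|$ and $\|A(X)-A(X')\|_F\le4\eta\delta/\|X\|$. Therefore
\begin{equation}\label{eq:lip}
\|E(X)-E(X')\|_F\le\|(A(X)-A(X'))X\|_F+\|(A(X')-J)(X-X')\|_F\le5\eta\delta\le\delta/4 .
\end{equation}

\emph{Step 2: on $N$, the mean grows slowly.} Let $X_0=X$, $X_l=f_l(X)$ and $r_l=\|(I-J)X_l\|_F$. Since $A(X)J=J$, we have $E(X)=(A(X)-J)(I-J)X$, and so $r_{l+1}\le(1+\eta)r_l$. The set $C(X_l)$ lies within distance $r_l$ of the mean row of $X_l$. If $X\in N$, this set contains the origin. Hence $\|JX_l\|_F\le\sqrt n\,r_l=O(1.05^l)$.

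\emph{Step 3: the means of two translates separate quickly.} Let $X$ and $X'=X+\one t^\top$ be nonzero, with $t\neq0$. Put $a_l=\|J(X_l-X_l')\|_F$ and $b_l=\|(I-J)(X_l-X_l')\|_F$, so that $a_0>0=b_0$. By \eqref{eq:lip},
\[
a_{l+1}\ge2a_l-\tfrac14(a_l+b_l),\qquad b_{l+1}\le b_l+\tfrac14(a_l+b_l).
\]
If $b_l\le a_l$, these inequalities give $b_{l+1}\le1.5\,a_l\le a_{l+1}$. By induction, $a_l\ge1.5^l a_0$. By Step~2, $X$ and $X'$ cannot both lie in $N$.

Finally, $N$ is a Borel set, because $m$ is a pointwise limit of continuous functions. It meets each coset of the subspace $\{\one t^\top:t\in\R^d\}$ at most once, so it is null by Fubini's theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sym}}

We use one standard fact: a real-analytic function on a Euclidean space that is not identically zero vanishes only on a set of Lebesgue measure zero \citep{mityagin}.

\begin{proof}
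(1) The antipodal case is \eqref{eq:sym}. Suppose that $X$ is not antipodal. The map $(K,Q)\mapsto\one^\top\varphi(X;K,Q)$ is real-analytic, so it suffices to find one nonzero value.

The kernels of the matrices $\Pi X+X$ are finitely many proper subspaces of $\R^d$. Choose $u$ outside all of them, and put $a=Xu$ and $p_k=\sum_ja_j^k$. Then $-a$ is not a permutation of $a$. Power sums determine a multiset of $n$ numbers, so there is a least odd $k$ with $p_k\neq0$.

Choose $K$ and $Q$ with $QK^\top=t\sqrt{d_Q}\,\|X\|^2uu^\top$, so that the arguments of the softmax are $ta_ia_j$. With $Z(s)=\sum_je^{sa_j}$ and $\Lambda=\log Z$, we get
\[
g(t):=\one^\top\varphi(X;K,Q)\,u=p_1+\sum_i\Lambda'(ta_i).
\]
If $k=1$, then $g(0)=2p_1\ne0$. Otherwise $p_1=0$. Since $Z(0)=n$ and $Z(s)-Z(-s)=2p_ks^k/k!+O(s^{k+1})$,
\[
\Lambda(s)-\Lambda(-s)=\frac{2p_k}{n\,k!}\,s^k+O(s^{k+1}).
\]
Differentiating this power series and summing over $s=ta_i$ gives
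\[
g(t)+g(-t)=\frac{2p_kp_{k-1}}{n\,(k-1)!}\,t^{k-1}+O(t^k).
\]
Here $p_{k-1}>0$, because $k-1$ is even and $a\ne0$. So $g$ is not identically zero.

(2) A block of $l$ victim layers is multiplication by $(I+J)^l=2^lJ+(I-J)$. There are three cases.

If $JX\neq0$, then $m(X)$ is the mean row of $X$, and Theorem~\ref{thm:main}(1) gives a rank-one limit.

If $X$ is antipodal, the proof of Theorem~\ref{thm:main}(2) shows that the limit exists and has the rank of $X$.

If $JX=0$ and $X$ is not antipodal, the first $\alpha L-1$ layers fix $X$. By (1), the matrix $Y=\varphi(X;\hat K,\hat Q)$ almost surely has $JY\neq0$. Then $\hat f_L(X)=2^{(1-\alpha)L}JY+(I-J)Y$, whose normalization tends to the rank-one matrix $JY/\|JY\|_F$.

Taking the union of the exceptional null events over the countable domain completes the proof.
\end{proof}

\end{document}
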